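# ONE LEMMA FOR TWO CROSS-VALIDATION CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stoica, Eykhoff, Janssen and Söderström (1985) split $N$ data points into $k$ intervals of length about $m$, and showed that cross-validation can be approximated from a single fit. The error is of order $1/(k^2m)$ when one interval is omitted, and $1/\min(N,m^{3/2})$ when only one is retained. Both results are derived here, as orders in probability, from one short lemma that needs no closeness assumption on the refitted parameters.

The hypotheses are precise forms of the original ones: smooth stationary ergodic residuals with integrable derivative bounds, a unique nondegenerate interior minimum of the expected loss, and sample moments converging at rate $1/\sqrt N$, uniformly in the parameter and in third mean. For the first result with $k\to\infty$, mean-square convergence at one parameter value and a third-moment bound suffice. An example shows that uniqueness cannot be omitted.

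## 1 INTRODUCTION AND REVIEW OF EARLIER PROOFS

Let a model with parameter vector $\theta$ be fitted by minimizing its mean squared residual $V(\theta)$. The system that generated the data need not belong to the model set. Cross-validation assesses the model structure by refitting on one part of the record and checking on the rest.

The main result of Stoica et al. (1985), their Theorem 3.1, replaces the refits by a correction to the minimum of $V$. Their Theorem 5.1 does the same when the two parts exchange roles. Table 1 lists the closest arguments known to me.

**TABLE 1** Earlier proofs.

| Reference | Remarks |
|---|---|
| Stone (1977) | Linearizes the likelihood equation to relate leave-one-out cross-validation to Akaike's criterion. |
| Stoica et al. (1985) | Take the refits to be close to the full fit, expand them by inverting a perturbed Hessian, and substitute into the loss. The second criterion has a separate, longer proof. |
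| Beirami et al. (2017) | Expand leave-one-out estimates for independent, compactly supported data, using each leave-one-out Hessian. |
| Giordano et al. (2019) | Measure a reweighting by one uniform bound $\delta$ and obtain an $O(\delta^2)$ parameter error. They require small $\delta$ and an everywhere nonsingular Hessian. |
| Wilson et al. (2020) | Under a global growth condition on each leave-out gradient, compare the refit with a Newton step, and that step with a full-Hessian approximation. |

The proof below starts from an identity. If the mean loss on an interval is $V+h$, then the mean loss on its complement is $V-\beta h$, where $\beta$ is the ratio of their lengths. Both theorems therefore ask how $V$ and a perturbation change when their sum is minimized.

Lemma 2.1 answers this with a cubic error, for perturbations of every size. Three steps of the original argument then disappear: the premise that every refit is close to the full fit, the inversion of a perturbed Hessian, and the separate expansion for the second criterion.

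The ingredients of the lemma are classical. Comparing objective values to bound a minimizer is standard; see Bonnans and Shapiro (2000) and Lemma 1 of Wilson et al. (2020). The linearization is that of Stone and of Stoica et al., and a single bound $\delta$ is used by Giordano et al. What is offered here is their arrangement. No result of these papers is assumed.

Section 2 contains the assumptions and the lemma, and section 3 proves the main theorem. Section 4 records its consequence for Akaike's criteria. Section 5 treats the second criterion, and section 6 concludes.

## 2 PRELIMINARIES AND ASSUMPTIONS

Let the residuals $\varepsilon(t,\cdot)$ be a stationary ergodic sequence of random functions, and let $\Theta\subset\mathbb R^n$ be compact. Put

$$
\ell(t,\theta)=\varepsilon^2(t,\theta),\qquad V(\theta)=\frac1N\sum_{t=1}^N\ell(t,\theta),\qquad \bar V(\theta)=E\,\ell(t,\theta).
$$

Let $\hat\theta$ minimize $V$ over $\Theta$, and write $H=V_{\theta\theta}(\hat\theta)$. Subscripts $\theta$ denote derivatives, and $|\cdot|$ is the Euclidean or operator norm. Set $\|f\|=\max_\Theta\max(|f|,|f_\theta|,|f_{\theta\theta}|)$.

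**A1:** $\varepsilon(t,\cdot)$ is three times continuously differentiable near $\Theta$. The maximum $B_t$ over $\Theta$ of the norms of $\ell(t,\cdot)$ and its first three derivatives has finite mean.

**A2:** $\bar V$ has a unique minimizer $\theta^*$ in $\Theta$. It is an interior point, and $\bar V_{\theta\theta}(\theta^*)$ is positive definite.

**A3:** The sample moments converge at rate $1/\sqrt N$, in the sense that $E\|V-\bar V\|^3=O(N^{-3/2})$.

**Remark 2.1:** The original assumptions are verbal, and A1–A3 specify them according to their use. Stoica et al. use a vanishing gradient in their (3.7), a bounded inverse Hessian in their (3.10), and a single limit $\theta^*$ in their (4.1a). They name no mode of convergence, but apply the rate at data-dependent and arbitrary parameter values, and cube it (their (3.8), (5.7) and (5.4)). A pointwise mean-square reading is treated in Remark 3.1. ●

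**Remark 2.2:** The original A2 asks only that $H$ be positive definite, and this alone is insufficient. Take $\Theta=[-2,2]$ and $\ell(t,\theta)=3+(\theta^2-1)^2+y_t\theta$, where $y_t=\pm(-1)^t$ with one fair random sign. A1 and A3 hold, and for even $N$ we have $\hat\theta=\pm1$ and $H=8$.

The estimate omitting time $t$ minimizes $(N-1)(\theta^2-1)^2-y_t\theta$. Comparison with $\theta=y_t$ shows that it satisfies $y_t\theta\ge1$. In the notation of section 3, with $m=1$, this gives $C_I/N\ge4$, whereas $C_1=3+1/(8N)$. ●

By A2 and compactness, there are an open ball $U\subset\Theta$ about $\theta^*$ and a constant $c>0$ such that $\bar V_{\theta\theta}\succeq3cI_n$ on $U$ and $\bar V\ge\bar V(\theta^*)+2c$ on $\Theta\setminus U$. Put $L=EB_t+1$. By A3 and the ergodic theorem for $B_t$, with probability tending to one,

$$
V_{\theta\theta}\succeq2cI_n\ \text{ and }\ |V_{\theta\theta\theta}|\le L\ \text{ on }U,\qquad V\ge V(\hat\theta)+c\ \text{ on }\Theta\setminus U. \tag{2.1}
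$$

We work on this event. It implies $\hat\theta\in U$, $V_\theta(\hat\theta)=0$ and $|H^{-1}|\le1/(2c)$. In statements about a fixed data record, the constants in $O(\cdot)$ depend only on $c$ and $L$. Orders in probability are written $O_P(\cdot)$.

**Lemma 2.1** Assume (2.1). Let $h$ be any twice continuously differentiable function, and let $\theta'$ be any minimizer of $V+h$ over $\Theta$. Put $\delta=\|h\|$, $g=h_\theta(\hat\theta)$, $q=g^TH^{-1}g$ and $\Delta f=f(\theta')-f(\hat\theta)$. Then

$$
\Delta V=\tfrac12q+O(\delta^3),\qquad \Delta h=-q+O(\delta^3). \tag{2.2}
$$

**Proof:** Minimality of $\theta'$ gives $\Delta V\le-\Delta h$. Also $q=O(\delta^2)$.

If $\theta'\notin U$, then $c\le\Delta V\le-\Delta h\le2\delta$. Thus $\delta\ge c/2$, and each of $\Delta V$, $\Delta h$ and $q$ is $O(\delta^3)$.

If $\theta'\in U$, put $d=\theta'-\hat\theta$. Then

$$
c|d|^2\le\Delta V\le-\Delta h\le\delta|d|,
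$$

so $|d|\le\delta/c$. The gradient of $V+h$ vanishes at $\theta'$, and Taylor's formula gives

$$
Hd+g=O(\delta^2),\qquad \Delta h=g^Td+O(\delta^3),\qquad \Delta V=\tfrac12d^THd+O(\delta^3).
$$

Multiplying the first relation by $g^TH^{-1}$ gives $g^Td=-q+O(\delta^3)$. Multiplying it by $d^T$ then gives $d^THd=q+O(\delta^3)$. ●

## 3 THE FIRST CRITERION

Let $m\ge1$ and $k=\lfloor N/m\rfloor\ge2$; both may depend on $N$. Divide $I=\{1,\dots,N\}$ into consecutive intervals $I_1,\dots,I_k$. The first $k-1$ have length $m$, and the last takes the remaining points. Define

$$
C_I=\sum_{p=1}^k\sum_{t\in I_p}\ell(t,\hat\theta_p),\qquad \hat\theta_p\in\arg\min_{\Theta}\sum_{t\in I\setminus I_p}\ell(t,\theta).
$$

Let $V+h_p$ be the mean loss on $I_p$, and put

$$
\alpha_p=\frac{\#I_p}{N},\qquad \beta_p=\frac{\alpha_p}{1-\alpha_p},\qquad \delta_p=\|h_p\|.
$$

The mean loss on $I\setminus I_p$ is then $V-\beta_ph_p$, and

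$$
\sum_p\alpha_p=1,\qquad \sum_p\alpha_ph_p=0,\qquad \alpha_p\le\beta_p\le\frac2{k-1}\le\frac4k. \tag{3.1}
$$

Since $\delta_p\le\|V+h_p-\bar V\|+\|V-\bar V\|$, stationarity and A3 give, uniformly in $p$,

$$
E\delta_p^3=O(m^{-3/2}),\qquad\text{and hence}\qquad E\delta_p^2=O(m^{-1}). \tag{3.2}
$$

Finally, let $q_p=O(\delta_p^2)$ be the quantity $q$ of Lemma 2.1 for $h=h_p$, and put

$$
w_p=\sum_{t\in I_p}\varepsilon(t,\hat\theta)\,\varepsilon_\theta(t,\hat\theta).
$$

The gradient of $h_p$ at $\hat\theta$ is $2w_p/(N\alpha_p)$, so $\alpha_p^2q_p=4N^{-2}w_p^TH^{-1}w_p$.

**Theorem 3.1** Assume A1–A3. As $N\to\infty$, with $k\ge2$ and $m$ bounded or unbounded,

$$
\frac1NC_I=C_1+O_P\Big(\frac1{k^2m}\Big), \tag{3.3}
$$

where

$$
\boxed{C_1=V(\hat\theta)+\frac4{N^2}\sum_{p=1}^kw_p^TH^{-1}w_p=V(\hat\theta)+\sum_{p=1}^k\alpha_p^2q_p.}
$$

**Proof:** Apply Lemma 2.1 to $h=-\beta_ph_p$, for which $q=\beta_p^2q_p$ and $\delta=\beta_p\delta_p$. The loss on the check interval is $V+h_p=V-h/\beta_p$, so

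$$
(V+h_p)(\hat\theta_p)=(V+h_p)(\hat\theta)+\big(\beta_p+\tfrac12\beta_p^2\big)q_p+O(\beta_p^2\delta_p^3). \tag{3.4}
$$

As $\beta_p=\alpha_p+\alpha_p\beta_p$, the coefficient of $q_p$ is $\alpha_p+O(k^{-2})$. Multiply by $\alpha_p$ and sum, using (3.1):

$$
\frac1NC_I=C_1+O\Big(\frac1{k^2}\sum_p\alpha_p(\delta_p^2+\delta_p^3)\Big). \tag{3.5}
$$

By (3.2), the last sum has expectation $O(1/m)$. Markov's inequality gives (3.3). ●

The next remark serves only to cover another reading of the original rate assumption.

**Remark 3.1:** When $k\to\infty$, (3.3) also holds with A3 replaced by the following condition.

**A3′:** $EB_t^3<\infty$, and at the single point $\theta^*$ the sample moments of orders two and four of the entries of $(\varepsilon,\varepsilon_\theta,\varepsilon_{\theta\theta})$ have variance $O(1/N)$.

For stationary ergodic random continuous functions on a compact set, with integrable supremum norm, sample means converge uniformly almost surely (Ranga Rao, 1962). Hence $\|V-\bar V\|\to0$, and (2.1) still holds with probability tending to one. Strong convexity on $U$ and $\bar V_\theta(\theta^*)=0$ give

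$$
\rho:=|\hat\theta-\theta^*|\le|V_\theta(\theta^*)|/(2c)=O_P(N^{-1/2}). \tag{3.6}
$$

Let $b_p$ be the mean of $B_t$ over $I_p$ plus its mean over $I$. It bounds $h_p$ and its first three derivatives, and $Eb_p^3\le8EB_t^3$. Thus $\max_pb_p=O_P(k^{1/3})$, and we may assume $\beta_pb_p<c/2$ for all $p$.

This excludes the first case in the proof of Lemma 2.1. The second case uses only the first two derivatives of $h$ on the segment $[\hat\theta,\theta']$. So (3.5) holds with $\delta_p$ redefined as the largest norm of these two derivatives of $h_p$ on $[\hat\theta,\hat\theta_p]$. If $e_p$ is the larger of their norms at $\theta^*$, then

$$
\delta_p\le e_p+b_p(\rho+\beta_p\delta_p/c),\qquad\text{so}\qquad \delta_p\le2e_p+2b_p\rho.
$$

The terms $b_p\rho$ contribute $O_P(1/N)$ to the sum in (3.5). It remains to show that $E(e_p^2+e_p^3)=O(1/m)$.

Let $x_t$ be a centred entry of $\ell_\theta(t,\theta^*)$ or $\ell_{\theta\theta}(t,\theta^*)$. Let $X$ and $Q$ be the means of $x_t$ and $x_t^2$ over $I_p$ or over $I$, and put $\mu=EQ$. By A3′, both $EX^2$ and $E(Q-\mu)^2$ are $O(1/m)$. Since $X^2\le Q$,

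$$
X^4\le\mu X^2+X^2(Q-\mu)\le\mu X^2+\tfrac12X^4+\tfrac12(Q-\mu)^2.
$$

Hence $EX^4=O(1/m)$, and $E|X|^3\le E(X^2+X^4)=O(1/m)$. As $e_p$ is at most a sum of a fixed number of such $|X|$, the claim follows. ●

## 4 RELATION TO AKAIKE'S CRITERIA

The deduction in this section is that of Stoica et al., with the moment identity it needs stated as a hypothesis. Recall that

$$
\mathrm{FPE}=V(\hat\theta)\frac{N+n}{N-n},\qquad \mathrm{AIC}=\ln V(\hat\theta)+\frac{2n}N.
$$

Write $\sigma^2=E\varepsilon^2$ and $R=E\varepsilon_\theta\varepsilon_\theta^T$, both at $\theta^*$.

**Corollary 4.1** Assume A1, A2, A3′ and $\sigma^2>0$. Suppose that, at $\theta^*$,

$$
E\varepsilon\varepsilon_{\theta\theta}=0,\qquad E\varepsilon^2\varepsilon_\theta\varepsilon_\theta^T=\sigma^2R. \tag{4.1}
$$

Then, for $m=1$,

$$
C_I/N=\mathrm{FPE}+O_P(N^{-3/2}),\qquad \ln(C_I/N)=\mathrm{AIC}+O_P(N^{-3/2}).
$$

**Proof:** The functions $V$, $V_{\theta\theta}$ and $(4N)^{-1}\sum_t\ell_\theta\ell_\theta^T$ have Lipschitz constants on $U$ bounded by sample means of $B_t$ or $B_t^2$. By (3.6), A3′ and (4.1), their values at $\hat\theta$ are $\sigma^2$, $2R$ and $\sigma^2R$, up to $O_P(N^{-1/2})$. The matrix $R$ is invertible by A2. Remark 3.1 therefore gives

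$$
C_I/N=V(\hat\theta)(1+2n/N)+O_P(N^{-3/2}).
$$

The main term differs from FPE, and its logarithm from AIC, by $O_P(N^{-2})$. ●

**Remark 4.1:** If $\varepsilon$ and $\varepsilon_\theta$ are jointly Gaussian at $\theta^*$ and $E\varepsilon=0$, then $E\varepsilon\varepsilon_\theta=0$ makes them independent, and the second identity in (4.1) holds.

Theorem 4.1 of Stoica et al. also admits general linear processes, but for these the conclusion can fail. Take independent fair signs $z_t$, $\Theta=[-1,1]$ and

$$
\varepsilon(t,\theta)=(z_t+z_{t-1})-\theta(z_t-z_{t-1}).
$$

The two brackets have product zero, so with probability tending to one all estimates equal zero. Then $C_I/N=V(\hat\theta)$, and $\mathrm{FPE}-C_I/N\sim4/N$. ●

## 5 THE SECOND CRITERION

Now estimate on one interval and check on all the others:

$$
C_{II}=\sum_{p=1}^k\sum_{t\in I\setminus I_p}\ell(t,\tilde\theta_p),\qquad \tilde\theta_p\in\arg\min_\Theta\,(V+h_p).
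$$

When $k$ is much larger than $m$, some $\tilde\theta_p$ may be far from $\hat\theta$ or on the boundary of $\Theta$. Lemma 2.1 covers these intervals too. Here again $\delta_p=\|h_p\|$.

**Theorem 5.1** Assume A1–A3. As $N\to\infty$ with $k\ge2$,

$$
\frac{C_{II}}{(k-1)N}=C_2+O_P\Big(\frac1{\min(N,m^{3/2})}\Big), \tag{5.1}
$$

where

$$
\boxed{C_2=V(\hat\theta)+\frac{2k}{N^2}\sum_{p=1}^kw_p^TH^{-1}w_p=V(\hat\theta)+\frac k2\sum_{p=1}^k\alpha_p^2q_p.}
$$

**Proof:** We have $C_{II}/N=\sum_p[(1-\alpha_p)V-\alpha_ph_p](\tilde\theta_p)$. Lemma 2.1 with $h=h_p$, together with (3.1), gives

$$
\frac{C_{II}}{(k-1)N}=V(\hat\theta)+\sum_p\frac{1+\alpha_p}{2(k-1)}\,q_p+O\Big(\frac1k\sum_p\delta_p^3\Big). \tag{5.2}
$$

For $p<k$ we have $1/(k+1)<\alpha_p\le1/k$, so the coefficients of $q_p$ in (5.2) and in $C_2$ are both $1/(2k)+O(k^{-2})$. For $p=k$, both are $O(1/k)$. The total error is therefore

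$$
O\Big(\frac1k\sum_p\delta_p^3+\frac1{k^2}\sum_p\delta_p^2+\frac{\delta_k^2}k\Big).
$$

By (3.2), the bracket has expectation $O(m^{-3/2}+(km)^{-1})$. Since $km>N/2$, Markov's inequality gives (5.1). ●

## 6 CONCLUDING REMARKS

The two approximation theorems are Lemma 2.1 applied to $-\beta_ph_p$ and to $h_p$. They keep their original remainders, and the longer last interval is included in the proofs.

Relations (3.5) and (5.2) hold for every data record satisfying (2.1). If the original order symbols are read as pathwise bounds $\delta_p=O(m^{-1/2})$, uniform in $p$, then both theorems follow in that sense as well.
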